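# ESTIMATION IN AUTOREGRESSIVE PROCESSES WITHOUT SIMULTANEOUS OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask whether a vector autoregressive (VAR) process can be identified when some pairs of its sensors are never read at the same time. Two conditions decide the question in the worst case. Sensors whose innovations are conditionally dependent must sometimes be read together, and the norm of the transition matrix, measured in units of the innovations, must not exceed $\sqrt2$. Below this threshold, a semidefinite program attains the minimax rate, which we determine for every known law of the missing pattern. At the threshold, the optimal error slows from $T^{-1/2}$ to $T^{-1/4}$. Above it, distinct stable processes with independent innovations can generate identically distributed data. No invertibility of the transition matrix is assumed.

***Index Terms*—** system identification, missing data, identifiability, covariance completion, minimax estimation

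## 1. INTRODUCTION

Sensors that share a channel or a multiplexer cannot report together. In the extreme case, one randomly chosen sensor is read in each time slot. The data then show every pair of sensors at every positive lag, but no pair at lag zero.

Suppose that the state $x_t\in\mathbf R^n$ follows
$$x_{t+1}=Ax_t+w_t,\qquad w_t\overset{\rm iid}{\sim}\mathcal N(0,Q).\tag{1}$$
Rao, Javidi, Eldar and Goldsmith [1] estimate $A$ from $T$ randomly masked samples, allowing arbitrary dependence among the masks of different sensors. Their estimator divides by the frequency $\theta_{ij}$ with which sensors $i$ and $j$ are read together, and their bounds diverge as $\min_{ij}\theta_{ij}\to0$. We determine when this divergence is unavoidable.

### 1.1. Contribution

Let $G$ be the graph of pairs that are sometimes read together. Let $H$ be a known graph containing the support of $Q^{-1}$. For independent innovations, $H$ needs no edges. Define the *gain* of the process as
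$$g(A,Q)=\|Q^{-1/2}AQ^{1/2}\|_2 .$$
The gain is invariant under linear changes of coordinates, and equals $\|A\|_2$ when $Q\propto I$. Whenever $G$ is not complete, the minimax squared error for $A$ over processes of gain at most $\sigma$ has the following order.

| | $\sigma<\sqrt2$ | $\sigma=\sqrt2$ | $\sigma>\sqrt2$ |
|---|---|---|---|
| $H\subseteq G$ | $1/T$ | $1/\sqrt T$ | $1$ |
| $H\not\subseteq G$ | $1$ | $1$ | $1$ |

In the upper left cell, if sensor $i$ is read with probability $\rho_i$, the rate is
$$\frac{\Lambda}{T},\qquad \Lambda=\Big(\sum_i\frac1{\rho_i}\Big)^2+\sum_{(i,j)\in H}\frac1{\theta_{ij}},\tag{2}$$
with constants independent of the dimension and of the sampling law. The frequencies $\theta_{ij}$ outside $H$ play no role. Although the moment equations are nonlinear, a single convex program attains (2) for every $\sigma<\sqrt2$.

### 1.2. Related Work

Finite-sample results after [1] cover compressive measurements [2], sparse transition matrices [3, 4] and convex constraints [5]. Their sampling models give access to the whole lag-zero covariance matrix.

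The standard way to avoid lag zero is to divide the lag-two covariance by the lag-one covariance. This option is discussed in [4]. Zhang et al. [6] analyse it for noisy observations, with an error bound inversely proportional to the least singular value of $A$. It therefore excludes low-rank transition matrices. Their alternative for singular $A$ requires the entire observation noise covariance. For mixed-frequency data, extended Yule–Walker equations [7] give identifiability for generic parameters, and the exceptional set is known in the bivariate first-order case [8]. Lagged covariances have also been used to join partial neural recordings [9]. The bounds below are uniform and include all singular matrices $A$ in the class.

Two special cases are classical. If $A$ is known to be zero, the sufficiency of $H\subseteq G$ for recovering $Q$ is Dempster's covariance selection theorem [10], which underlies graph quilting [11]. If $Q$ is known, the lag-one covariance determines the model, by the uniqueness theorem of Ferrante and Levy [12]. Here both matrices are unknown.

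Our estimator follows the general method of converting an identifiability proof into a semidefinite program [13]. The factor two in the proof is related to the fact that a square-zero contraction has numerical radius at most $1/2$ [14]. Fourth-root rates are familiar from models with singular information [15].

Section 2 gives the model. Sections 3 and 4 treat the covariances and the transition matrix, and Section 5 varies the assumptions. All proofs are in the Appendix.

**Notation** We write $\|\cdot\|_2$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\langle M,N\rangle=\mathrm{Tr}(M^\intercal N)$. A graph is a symmetric subset of $[n]^2$ containing the diagonal. The matrix $M_H$ agrees with $M$ on $H$ and is zero elsewhere. Standard basis vectors are $\mathbf e_i$. For matrices, $\mathcal O(\cdot)$ refers to the Frobenius norm. Unless stated otherwise, constants $c,C>0$ and implied constants depend only on the number $\kappa$ introduced next.

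## 2. PROBLEM DESCRIPTION

Let (1) be stationary, with $Q\succ0$ and with the spectral radius of $A$ below one. Put $K=Q^{-1}$, $\Gamma_k=\mathbb E[x_{t+k}x_t^\intercal]$ and $\Sigma=\Gamma_0$. Then
$$\Sigma=Q+A\Gamma_1^\intercal,\qquad \Gamma_1=A\Sigma,\qquad \Gamma_2=A\Gamma_1.\tag{3}$$
Fix $\kappa\ge4$. For $\sigma>0$, the class $\mathcal M(H,\sigma)$ consists of the pairs $(A,Q)$ with
$$K=K_H,\qquad g(A,Q)\le\sigma,\qquad Q\succeq\kappa^{-1}I,\qquad\Sigma\preceq\kappa I .$$

As in [1], the data are
$$z_t=\mathrm{diag}(p_t)(x_t+v_t),\qquad 1\le t\le T,$$
where we take $T\ge4$. The $v_t$ are iid $\mathcal N(0,Q_v)$, with $Q_v\preceq\kappa I$ known. The masks $p_t$ are iid with a law $\mathcal P$ on $[0,1]^n$. The state, noise and mask processes are independent. The moments
$$\rho_i=\mathbb E\,p_{t,i}>0,\qquad\theta_{ij}=\mathbb E\,p_{t,i}p_{t,j}$$
are known, and $G=\{(i,j):\theta_{ij}>0\}$. We call $\mathcal P$ *binary* if it is supported on $\{0,1\}^n$.

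Three examples are useful. **Scenario 1:** One uniformly chosen sensor is read per slot, so $\rho_i=1/n$ and $G$ is the diagonal. **Scenario 2:** A random set of non-interfering sensors is read, so $G$ omits the interfering pairs. **Scenario 3:** All pairs occur, but some are very rare.

We study the minimax risk
$$R_T(H,\sigma)=\inf_{\hat A}\ \sup_{(A,Q)\in\mathcal M(H,\sigma)}\mathbb E\|\hat A-A\|_F^2 .$$

## 3. ESTIMATING THE OBSERVABLE COVARIANCES

Assume $H\subseteq G$. We use the reweighted covariances of [1] at lags one and two, and at lag zero only on $H$:
$$(\hat\Gamma_k)_{ij}=\frac{\sum_{t\le T-k}z_{t+k,i}z_{t,j}}{(T-k)\rho_i\rho_j},\qquad S_{ij}=\frac{\sum_{t\le T}z_{t,i}z_{t,j}}{T\theta_{ij}}-(Q_v)_{ij}\quad\text{for }(i,j)\in H.$$
Set $S_{ij}=0$ outside $H$. Their joint error $\epsilon$ is defined by
$$\epsilon^2=\|S-\Sigma_H\|_F^2+\|\hat\Gamma_1-\Gamma_1\|_F^2+\|\hat\Gamma_2-\Gamma_2\|_F^2.\tag{4}$$

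**Theorem 1.** *For every $\sigma$ and every model in $\mathcal M(H,\sigma)$, we have $\mathbb E\epsilon^2\le C\Lambda/T$.*

The usual next step, $A=\Gamma_1\Sigma^{-1}$, is unavailable because part of $\Sigma$ is missing. Covariance selection does not supply that part, since the prescribed zeros belong to $Q^{-1}$ and $\Sigma^{-1}$ is generally dense.

## 4. ESTIMATION OF THE TRANSITION MATRIX

### 4.1. Below the Threshold

We introduce matrices $X,Y,Z,U,V\in\mathbf R^{5n\times n}$, which stand for $K^{1/2}$ times $I,A,Q,\Sigma,A\Sigma$ respectively. We minimize the residuals of (3),
$$\|U-Z-Y\hat\Gamma_1^\intercal\|_F^2+\|V-X\hat\Gamma_1\|_F^2+\|Y\hat\Gamma_1-X\hat\Gamma_2\|_F^2,\tag{5}$$
subject to
$$Z^\intercal X=I,\qquad X^\intercal X\preceq\kappa I,\qquad Z^\intercal Z\preceq\kappa I,\tag{6a}$$
$$X^\intercal X=(X^\intercal X)_H,\qquad(Z^\intercal U)_H=S,\qquad\langle X,U\rangle=\langle X^\intercal X,S\rangle,\tag{6b}$$
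$$[Y\ V]^\intercal[Y\ V]\preceq2\,[X\ U]^\intercal[X\ U].\tag{6c}$$
The estimates are $\hat A=Z^\intercal Y$, $\hat\Sigma=Z^\intercal U$ and $\hat K=X^\intercal X$.

The objective, constraints and estimates are all linear in the Gram matrix of $[X\ Y\ Z\ U\ V]$. That matrix ranges over the positive semidefinite cone of order $5n$, so this is a semidefinite program. It does not require the gain as an input.

**Theorem 2.** *Let $(A,Q)\in\mathcal M(H,\sigma)$ with $\sigma<\sqrt2$. Let $S=S_H$ be any symmetric matrix, let $\hat\Gamma_1,\hat\Gamma_2$ be arbitrary, and define $\epsilon$ by (4). Then the program has a minimizer, and every minimizer satisfies*
$$\|\hat A-A\|_F+\|\hat\Sigma-\Sigma\|_F+\|\hat K-K\|_F\le\frac{C\epsilon}{\sqrt2-\sigma}.$$

The program thus also recovers the covariances of pairs that were never read together. Because the theorem is deterministic, banded, thresholded or rank-truncated covariance estimates can be used as inputs, and any reduction in $\epsilon$ carries over. Without such structure, the inputs of Section 3 are optimal.

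**Theorem 3.** *Let $H\subseteq G$ and $\sigma<\sqrt2$. Then*
$$R_T(H,\sigma)\le\frac{C}{(\sqrt2-\sigma)^2}\,\frac\Lambda T.$$
*If $\mathcal P$ is binary and $T\ge T_0(n,\mathcal P,\sigma)$, then*
$$R_T(H,\sigma)\ge c\min(\sigma^2,1)\,\frac\Lambda T .$$
*For other laws $\mathcal P$, the lower bound holds with $c$ depending also on $\mathcal P$.*

For independent innovations and $\rho_i=\rho$, the rate is $n^2/(\rho^2T)$, however the sensors' masks are coupled. Scenario 1 therefore has the same rate, $n^4/T$, as independent sampling with the same average number of readings.

### 4.2. At the Threshold

For $\sigma=\sqrt2$ we use the minimum distance estimator, which minimizes the right side of (4) over the compact class $\mathcal M(H,\sqrt2)$. We make no computational claim for it.

**Theorem 4.** *Let $H\subseteq G\ne[n]^2$. Uniformly in $1\le\sigma\le\sqrt2$ and $T\ge4$,*
$$R_T(H,\sigma)\asymp\frac1{\sqrt T+(\sqrt2-\sigma)^2\,T},$$
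*with constants depending on $n,\kappa$ and $\mathcal P$.*

The factor $(\sqrt2-\sigma)^{-2}$ in Theorem 3 is therefore necessary. At the threshold the model is still identifiable, but error $\zeta$ requires order $\zeta^{-4}$ time samples instead of $\zeta^{-2}$.

### 4.3. Failure of Identifiability

**Theorem 5.** *Suppose that $H\not\subseteq G$, or that $\sigma>\sqrt2$ and $G\ne[n]^2$. Then $\mathcal M(H,\sigma)$ contains two models with different transition matrices and the same law of $(z_t)$.*

*Moreover, for $\sigma>\sqrt2$, every $H$ and every binary $\mathcal P$,*
$$R_T(H,\sigma)\ge\frac{c_{\sigma,\kappa}}{1+T\min_{i\ne j}\theta_{ij}}.$$

Above the threshold, then, the dependence on the rarest pair in [1] cannot be removed, even for independent innovations. The obstruction is the family
$$A=\frac1{\sqrt2\,q}\begin{bmatrix}1&-1\\1&-1\end{bmatrix},\qquad Q=qI .$$
If the two sensors are never read together, the values $q$ and $1/q$ cannot be distinguished. Theorems 2 and 4 show that no dimension and no graph $H\subseteq G$ admit an ambiguity at a smaller gain.

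## 5. EXTENSIONS TO OTHER MODELS

### 5.1. Unknown Noise Correlations

The estimators use $Q_v$ and $\theta$ only on $H$. All the upper bounds therefore hold when the remaining entries are unknown. For independent innovations, it suffices to calibrate each sensor separately. This applies also when no data are missing, where it needs neither the invertibility of $A$ nor the full noise covariance required by the two methods of [6].

The threshold is again $\sqrt2$. Indeed, in the example above with $q$ near one, let $Q_v$ have diagonal entries $2$ and off-diagonal entries $-\Sigma_{12}$. Then $x_t+v_t$ has the same law, as a process, for $q$ and $1/q$.

### 5.2. Zeros in the Innovation Covariance

The assumption made in [1] is $\|A\|_2<1$. It turns out to give the correct threshold when zeros are prescribed in $Q$ itself. Define $\mathcal M'(H,\sigma)$ by replacing the first two conditions of $\mathcal M(H,\sigma)$ with $Q=Q_H$ and $\|A\|_2\le\sigma$.

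**Theorem 6.** *If $H\subseteq G$ and $\sigma<1$, the minimum distance estimator over $\mathcal M'(H,\sigma)$ has risk at most $C\Lambda/((1-\sigma)^2T)$ on that class. For every $\sigma>1$ there are $\kappa$ and a graph $H=G$ on four sensors for which $A$ is not identifiable in $\mathcal M'(H,\sigma)$.*

## 6. CONCLUSION

When $AQA^\intercal\preceq2Q$, simultaneous readings are needed only along the edges of the innovation graph. Under any weaker bound on the gain, every pair is needed in the worst case. These results concern the Frobenius loss, first-order models and schedules that are independent over time. Sharp operator-norm rates, higher-order models and periodic schedules remain open.

## APPENDIX: PROOFS

The bounds involving $\kappa$ give $A\Sigma A^\intercal=\Sigma-Q\preceq(1-\kappa^{-2})\Sigma$. Hence
$$\|A\|_2\le\kappa,\qquad\|\Gamma_k\|_2\le\kappa(1-\kappa^{-2})^{k/2}.\tag{7}$$
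The matrices $Q,\Sigma$ and their inverses also have operator norm at most $\kappa$.

### A. Proof of Theorem 1

Fix an entry $(i,j)$ and a lag $k\le2$. Let $m\le1$ be its normalizer, either $\rho_i\rho_j$ or $\theta_{ij}$. Put
$$\xi_t=p_{t+k,i}p_{t,j}/m,\qquad f_t=(x_{t+k}+v_{t+k})_i(x_t+v_t)_j.$$
Then $\mathbb E\xi_t=1$ and $\mathbb E\xi_t^2\le1/m$. The estimate is unbiased, and
$$\mathrm{Var}\sum_t\xi_tf_t=\mathrm{Var}\sum_tf_t+\sum_{s,t}\mathrm{Cov}(\xi_s,\xi_t)\,\mathbb Ef_sf_t .$$
The first term is at most $CT$, by the Gaussian fourth-moment formula and (7). In the second term only $|s-t|\in\{0,k\}$ contributes, so it is at most $CT/m$. The entry thus has mean squared error at most $C/(Tm)$. Summing over entries gives the theorem. ∎

### B. Proof of Theorem 2

**Lemma 1.** *Let $(A,Q)\in\mathcal M(H,s)$ with $1\le s\le\sqrt2$. Take any point satisfying (6) whose objective value is $\mathcal O(\epsilon^2)$, and put*
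$$a=K^{1/2}AQ^{1/2},\qquad d=(X\Sigma-U)K^{1/2},\qquad e=(Y\Sigma-V)K^{1/2}.$$
*Then $e^\intercal e\preceq2d^\intercal d$, and*
$$e=(Y-XA)\Sigma K^{1/2}+\mathcal O(\epsilon),\tag{8}$$
$$d+ea^\intercal=(XQ-Z)K^{1/2}+\mathcal O(\epsilon),\qquad ea=\mathcal O(\epsilon),\tag{9}$$
$$|\langle d,d+ea^\intercal\rangle|\le C\epsilon(\|d\|_F+\epsilon).\tag{10}$$
*Furthermore, each of the three nonnegative quantities*
$$2s(\sqrt2-s)\|d\|_F^2,\qquad\|\sqrt2\,da+se\|_F^2,\qquad\langle2d^\intercal d-e^\intercal e,\ s^2I-aa^\intercal\rangle\tag{11}$$
*is at most $C\epsilon(\|d\|_F+\epsilon)$.*

*Proof.* Multiply (6c) on the right by $\begin{bmatrix}\Sigma\\-I\end{bmatrix}K^{1/2}$ and on the left by its transpose. This gives $e^\intercal e\preceq2d^\intercal d$.

By (6a) and (6c), $X,Y,Z$ have bounded operator norms. The bound on the objective therefore yields
$$U=Z+Y\Sigma A^\intercal+\mathcal O(\epsilon),\qquad V=XA\Sigma+\mathcal O(\epsilon),\qquad(Y-XA)\Gamma_1=\mathcal O(\epsilon).$$
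The second relation gives (8). The first, together with (8) and $\Sigma-A\Sigma A^\intercal=Q$, gives the first part of (9). For the second part, note that
$$\Sigma KA=(Q+\Gamma_1A^\intercal)KA=\Gamma_1(\Sigma^{-1}+A^\intercal KA).$$
Hence $ea=(Y-XA)\Sigma KAQ^{1/2}+\mathcal O(\epsilon)=\mathcal O(\epsilon)$.

Let $W=X-ZK$. By (9), $\|W\|_F\le C(\|d\|_F+\epsilon)$. Using $Z^\intercal X=I$, (6b) and $K=K_H$, we find
$$\begin{aligned}\langle d,(XQ-Z)K^{1/2}\rangle&=\langle X\Sigma-U,\ X-ZK\rangle\\&=\langle X^\intercal X-K,\ \Sigma_H-S\rangle=\langle X^\intercal W,\ \Sigma_H-S\rangle.\end{aligned}$$
With (9), this proves (10).

The last quantity in (11) is an inner product of positive semidefinite matrices. It expands to
$$2s^2\|d\|_F^2-2\|da\|_F^2-s^2\|e\|_F^2+\|ea\|_F^2.$$
The three quantities therefore sum exactly to
$$2\sqrt2\,s\,\langle d,d+ea^\intercal\rangle+\|ea\|_F^2 .$$
Now apply (9) and (10). ∎

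To prove the theorem, put $\bar\Sigma=\Sigma+S-\Sigma_H$. The point
$$[X\ Y\ Z\ U\ V]=K^{1/2}\,[I\ \ A\ \ Q\ \ \bar\Sigma\ \ A\bar\Sigma],\tag{12}$$
padded with zero rows, is feasible. In particular (6c) holds because $A^\intercal KA\preceq2K$. By (3), its objective value is $\mathcal O(\epsilon^2)$. The feasible sublevel sets are compact, so a minimizer exists.

Apply Lemma 1 to any minimizer, with $s=\max(\sigma,1)$. The bound on the first quantity in (11) gives $\|d\|_F\le C\epsilon/(\sqrt2-\sigma)$. The theorem follows from
$$\Sigma-\hat\Sigma=Z^\intercal dQ^{1/2},\qquad(\hat A-A)\Sigma K^{1/2}=Z^\intercal e+\mathcal O(\epsilon),\qquad\hat K-K=X^\intercal W.\qquad∎$$

### C. Proof of Theorem 3

The upper bound follows from Theorems 1 and 2. For the lower bounds here and below, let $\pi^k_{ij}=\Pr(p_{t+k,i}p_{t,j}>0)$. Thus $\pi^0$ vanishes outside $G$. For binary $\mathcal P$, we have $\pi^0_{ij}=\theta_{ij}$ and $\pi^k_{ij}=\rho_i\rho_j$ for $k\ge1$.

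**Lemma 2.** *For two models in $\mathcal M(H,\sigma)$, the Kullback–Leibler divergence between the laws of the data satisfies*
$$\mathrm{KL}\le CT\sum_{k\ge0}\sum_{i,j}\pi^k_{ij}(\Gamma_k-\Gamma_k')_{ij}^2 .$$

*Proof.* By data processing, we may reveal the masks and the noiseless values $x_{t,i}$ for which $p_{t,i}>0$. Given the masks, these values are centered Gaussian, with covariance $F$ or $F'$. The spectral density of either state process is at least $\kappa^{-1}(1+\kappa)^{-2}I$, so the same bound holds for $F$ and $F'$. The sum of the two directed divergences is
$$\tfrac12\mathrm{Tr}\big[F^{-1}(F-F')F'^{-1}(F-F')\big]\le C\|F-F'\|_F^2.$$
Average over the masks. ∎

We use Assouad's lemma [16, Ch. 2] in the following form. Suppose that models are indexed by $\omega\in\{\pm1\}^m$, and that $m$ designated entries of $A$ equal $\omega_\ell b_\ell$. If models differing in one sign have $\mathrm{KL}\le L$, then the risk is at least an absolute constant times $\exp(-L)\sum_\ell b_\ell^2$. Likewise, two models with $\mathrm{KL}\le L$ force a risk of at least an absolute constant times $\exp(-L)\|A-A'\|_F^2$.

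Both families below lie within distance of order $T^{-1/2}$ of a fixed stable model, and belong to the class for large $T$. The map $(A,K)\mapsto(\Gamma_k)_{k\ge0}\in\ell_2$ is smooth near that model. Replacing it by its linearization causes an error of order $1/T$, with a constant depending on $n$ and $\mathcal P$. The contribution of this error to Lemma 2 tends to zero as $T\to\infty$.

*First family.* Take $Q=I$ and $A_{ij}=\pm(T\rho_i\rho_j)^{-1/2}$. At $A=0$ the derivatives are $\dot\Gamma_1=\dot A$ and $\dot\Gamma_k=0$ for $k\ne1$. For binary $\mathcal P$, neighbors thus have $\mathrm{KL}\le C$, and
$$R_T\ge\frac cT\Big(\sum_i\frac1{\rho_i}\Big)^2.$$
This also covers the diagonal terms $1/\theta_{ii}=1/\rho_i$ of $\Lambda$. For general $\mathcal P$, the bound $\pi^k_{ij}\le1$ gives the last sentence of the theorem.

*Second family.* Give each off-diagonal edge of $H$ the weight $1/\theta_{ij}$. A random bipartition cuts half the weight on average, so some bipartition cuts at least half. Let $\Pi$ be the coordinate projection onto one side of it. Let $D$ be symmetric, with entries $\pm(T\theta_{ij})^{-1/2}$ on the cut edges and zero elsewhere. With $\alpha=\min(\sigma,1)/2$, set
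$$K=I-D,\qquad A=\alpha\Pi(I-D).$$
At $D=0$ we have $\Sigma=I+\alpha^2(1-\alpha^2)^{-1}\Pi$. The derivatives in direction $D$ are $\dot Q=D$ and $\dot A=-\alpha\Pi D$. Since $\Pi D\Pi=0$, we have $\dot A\Pi=0$ and $\dot A\Sigma=\dot A$.

Differentiating $\Sigma=Q+A\Sigma A^\intercal$ gives $\dot\Sigma=D+\alpha^2\Pi\dot\Sigma\Pi$, whose unique solution is $\dot\Sigma=D$. Then
$$\dot\Gamma_1=\dot A+\alpha\Pi D=0,\qquad\dot\Gamma_{k+1}=\dot A\Gamma_k+\alpha\Pi\dot\Gamma_k=0\quad(k\ge1).$$
To first order, a sign change alters only $\Sigma_{ij}$ and $\Sigma_{ji}$, so neighbors have $\mathrm{KL}\le C$. Each cut edge contributes an entry $-\alpha D_{ij}$ to $A$. Therefore
$$R_T\ge\frac{c\alpha^2}T\sum_{(i,j)\in H,\ i\ne j}\frac1{\theta_{ij}}.$$
Averaging the two lower bounds finishes the proof. ∎

### D. Proof of Theorem 4

**Lemma 3.** *Let $(A,Q)$ and $(B,Q')$ belong to $\mathcal M(H,\sqrt2)$, and let $\epsilon$ be the distance (4) between their triples $(\Sigma_H,\Gamma_1,\Gamma_2)$. Then*
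$$\|A-B\|_F^2+\|\Sigma-\Sigma'\|_F^2\le C_{n,\kappa}\,\epsilon.$$

*Proof.* Constants in this proof may depend on $n$. Use the exact moments of $(B,Q')$ as the inputs to the program. The point (12) built from $(B,Q')$ is feasible with objective zero, so Lemma 1 applies to it with $s=\sqrt2$.

We express the conclusions of that lemma in the coordinates $K^{1/2}x$, keeping the same symbols. The graph is no longer needed. Now $Q=I$ and $a=A$, and
$$d=LD,\qquad e=LBD,\qquad\text{where }D=\Sigma-\Sigma',\quad L^\intercal L=K'=(Q')^{-1}.$$
Both $L$ and $L^{-1}$ are bounded. Let $\delta=\|D\|_F$. By (8), $B-A=\mathcal O(\delta+\epsilon)$. Since $\delta$ and $\epsilon$ are bounded, it suffices to prove $\delta^2\le C\epsilon$.

Suppose that $\delta>0$ and $\epsilon\le\tau^2\delta^2$. We derive a contradiction for a sufficiently small constant $\tau$. Put $\eta=\tau\sqrt\delta$, and write $\approx$ for equality up to $\mathcal O(\eta\delta)$. Note that $\epsilon\approx0$ and $\epsilon(\delta+\epsilon)=\mathcal O(\eta^2\delta^2)$.

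The gain bounds say that
$$M=2I-AA^\intercal\succeq0,\qquad N=2K'-B^\intercal K'B\succeq0 .$$
The bounds on the last two quantities in (11), and the second part of (9), become
$$BD\approx-DA,\qquad N^{1/2}DM^{1/2}\approx0,\qquad BDA\approx0.\tag{13}$$
Equation (8) and the first part of (9) become
$$(B-A)\Sigma\approx BD,\qquad I-Q'\approx D-DAA^\intercal.\tag{14}$$
In particular, $B-A$ and $Q'-I$ are $\mathcal O(\delta)$.

*Step 1: a direction in which $A$ nearly attains gain $\sqrt2$.* By (10),
$$\|d\|_F^2=-\langle dA,e\rangle+\mathcal O(\eta^2\delta^2).$$
For small $\tau$ this forces $\|DA\|_F\ge c\delta$. Since $\|DA\|_F^2=\langle DAA^\intercal,D\rangle$, we also have $\|DAA^\intercal\|_F\ge c\delta$.

The symmetric matrix $J=D+Q'-I$ satisfies $J\approx DAA^\intercal$ by (14). It therefore has a unit eigenvector $u$ with
$$Ju=2\mu u,\qquad|\mu|\asymp\delta.$$
Multiply the middle relation of (13) by $N^{1/2}$ on the left and by $AA^\intercal$ on the right. As $AA^\intercal$ commutes with $M$, we get $NDAA^\intercal M^{1/2}\approx0$. The last relation of (13) gives $NDA\approx2K'DA$. Hence $JM^{1/2}\approx0$. Transposing and applying this to $u$ yields
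$$M^{1/2}u=\mathcal O(\eta).$$

Put $y=A^\intercal u$, so that $Ay=2u-Mu$. Then
$$\|y\|^2=2+\mathcal O(\eta^2),\qquad\|Ay\|^2=4+\mathcal O(\eta^2),\qquad Ay=2u+\mathcal O(\eta).\tag{15}$$
From $2\mu u=Ju\approx DAy\approx2Du$ we obtain $Du\approx\mu u$. Thus $(Q'-I)u=Ju-Du\approx\mu u$, and consequently
$$Q'Ay\approx(1+\mu)Ay.\tag{16}$$

*Step 2: the second model in this direction.* By (13), $DA^2\approx0$. Transposing and applying this to $u$ gives $\mu A^\intercal y\approx0$, so $A^\intercal y=\mathcal O(\eta)$. Since $\Sigma=I+A\Sigma A^\intercal$, it follows that
$$\Sigma y=y+\mathcal O(\eta),\qquad\Sigma^{-1}y=y+\mathcal O(\eta),\qquad My=2y+\mathcal O(\eta).$$
The transposes of the first relations in (14) and (13) give
$$\Sigma(B-A)^\intercal u\approx DB^\intercal u\approx-A^\intercal Du\approx-\mu y.$$
Hence $B^\intercal u\approx(1-\mu)y$. Substituting this into $DB^\intercal u\approx-\mu y$ gives
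$$(1-\mu)Dy\approx-\mu y.\tag{17}$$
Applied to $y$, (14) reads $(B-A)y\approx BDy$ and $(I-Q')y\approx Dy$. Multiply both by $1-\mu$ and use (17) to obtain
$$By\approx(1-\mu)Ay,\qquad(1-\mu)Q'y\approx y.\tag{18}$$
Since $cI\preceq Q'\preceq CI$, relations (16) and (18) show that $1\pm\mu\ge c$ for small $\tau$.

*Step 3: two evaluations of $y^\intercal Ny$.* Apply the middle relation of (13) to $M^{1/2}y$. This gives $N^{1/2}Dy\approx0$, so $N^{1/2}y=\mathcal O(\eta)$ by (17). Therefore $y^\intercal Ny=\mathcal O(\eta^2)$.

On the other hand, (15), (16) and (18) give
$$\begin{aligned}y^\intercal Ny&=2y^\intercal K'y-(By)^\intercal K'By\\&=4(1-\mu)-\frac{4(1-\mu)^2}{1+\mu}+\mathcal O(\eta^2+\eta\delta)\\&=\frac{8\mu(1-\mu)}{1+\mu}+\mathcal O(\eta^2+\eta\delta).\end{aligned}$$
Because $|\mu|\asymp\delta$, we conclude that $\delta=\mathcal O(\eta^2+\eta\delta)=\mathcal O(\tau\delta)$. This is impossible for small $\tau$. ∎

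*Upper bound.* The moments of the minimum distance fit lie within $2\epsilon$ of the true moments. By Lemma 3 and Theorem 1, its risk is at most $C_{n,\kappa}\sqrt{\Lambda/T}$. Take the better of this bound and the one in Theorem 3.

*Lower bound.* For $i\ne j$ let $u_\pm=(\mathbf e_i\pm\mathbf e_j)/\sqrt2$. For $q,r,\gamma>0$, consider
$$A=\frac\gamma q\,u_+u_-^\intercal,\qquad Q=I+(r-1)u_+u_+^\intercal+(q-1)u_-u_-^\intercal.\tag{19}$$
The gain is $\gamma/\sqrt{qr}$, and $Q$ is diagonal when $r=q$. Since $A^2=0$, we have $\Sigma=Q+AQA^\intercal$, and
$$\Gamma_1=\gamma u_+u_-^\intercal,\qquad\Gamma_k=0\ \ (k\ge2),$$
$$\Sigma_{ii}=\Sigma_{jj}=\tfrac12\Big(q+r+\frac{\gamma^2}q\Big),\qquad\Sigma_{ij}=\Sigma_{ii}-q.\tag{20}$$
Outside the block $\{i,j\}$, the matrix $\Sigma$ agrees with $I$.

Choose $(i,j)\notin G$, $\gamma=\sqrt2$ and $r=q$, so that $\Sigma_{ii}=q+1/q$. Compare $q=\sqrt2/\sigma$ with $q=\sqrt2/\sigma+h$, where $0<h\le1$. Both models lie in $\mathcal M(H,\sigma)$, and their transition matrices are at distance at least $ch$.

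With $\Delta=\sqrt2-\sigma$, their values of $\Sigma_{ii}$ differ by at most $Ch(\Delta+h)$. Lemma 2 gives $\mathrm{KL}\le CTh^2(\Delta+h)^2$. For $h^2=1/(\sqrt T+\Delta^2T)$ this is bounded, so $R_T\ge ch^2$. ∎

### E. Proof of Theorem 5

We use the family (19). If $(i,j)\in H\setminus G$, fix a small $\gamma>0$. Let $q$ vary near one, with $r=2-q-\gamma^2/q$. These models belong to the class and have distinct transition matrices. By (20), their covariances differ only in $\Sigma_{ij}=\Sigma_{ji}$. By Lemma 2, the data have the same law.

If $\sigma>\sqrt2$, take any $i\ne j$, with $\gamma=\sqrt2$ and $r=q$. Compare $q=1+h$ with $q=1/(1+h)$. Both models belong to the class for $0<h\le h_0(\sigma)$, and their transition matrices are at distance at least $ch$. Again only $\Sigma_{ij}=\Sigma_{ji}$ differs, and it differs by at most $2h$.

The laws therefore coincide if $(i,j)\notin G$. For binary $\mathcal P$, Lemma 2 gives $\mathrm{KL}\le CT\theta_{ij}h^2$. Take $h=h_0/\sqrt{1+T\theta_{ij}}$ and choose the rarest pair. ∎

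### F. Proof of Theorem 6

Let $(A,Q),(B,Q')\in\mathcal M'(H,\sigma)$ have moments at distance $\epsilon$, and put $D=\Sigma-\Sigma'$. By (3),
$$BDA^\intercal=B\Gamma_1^\intercal-\Gamma_1'A^\intercal=(\Sigma'-Q')-(\Sigma-Q)+\mathcal O(\epsilon).$$
Thus $D+BDA^\intercal=Q-Q'+\mathcal O(\epsilon)$. Restricting to the entries outside $H$ gives
$$\|D-D_H\|_F\le\sigma^2\|D\|_F+C\epsilon.$$
Since $\|D_H\|_F\le\epsilon$, we obtain $(1-\sigma^2)\|D\|_F\le C\epsilon$. Also $(B-A)\Sigma=BD+\mathcal O(\epsilon)$. Applying this to the true model and the minimum distance fit, and using Theorem 1, proves the risk bound.

For the second claim, let $H=G$ omit only the pair $\{1,2\}$. For small $\eta>0$ and $\beta=\pm\eta^2$, put
$$J=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad E=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad F=\sqrt{1-\eta^4}\;J(I+\beta E)^{-1}.$$
Let $s_t\sim\mathcal N(0,I+\beta E)$ and $\xi_t\sim\mathcal N(0,I-\beta E)$ be independent iid sequences. Define the stationary processes
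$$r_{t+1}=(1-\eta^2)Jr_t+Fs_t+\xi_t,\qquad x_t=\begin{bmatrix}s_t+r_t\\\eta r_t\end{bmatrix}.$$
Since $JEJ=-E$, the input $Fs_t+\xi_t$ has covariance $2I$. Its cross-covariance with $s_t$ is $\sqrt{1-\eta^4}\,J$. Hence $\Sigma_{12}=\Sigma_{21}$ is the only covariance of $(x_t)$, at any lag, that depends on the sign of $\beta$. The data have the same law for both signs.

The process $x_t$ is a stable VAR with innovation $(s_{t+1}+\xi_t,\ \eta\xi_t)$. The innovation covariance is positive definite with upper left block $2I$, so $Q=Q_H$. The transition matrix is
$$A=\begin{bmatrix}I\\\eta I\end{bmatrix}\begin{bmatrix}F&\ \eta^{-1}\big((1-\eta^2)J-F\big)\end{bmatrix}=\begin{bmatrix}J&0\\0&0\end{bmatrix}+\mathcal O(\eta).$$
It depends on the sign of $\beta$ through $F$. Choose $\eta$ so that $\|A\|_2\le\sigma$ for both signs, and then choose $\kappa$ large enough for the class to contain both models. ∎
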